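# Universal Lossless Data Compression with Redundancy Controlled by the Compressed Length, Using a Run-Skipping Pattern Matching Grammar Transform

Claude

*Autonomous unpublished manuscript*

**Abstract** We introduce the context dependence run-skipping pattern matching (CDRPM) grammar transform and a deterministic linear-time code based on it. Let $x^n$ be an individual sequence of known length over a fixed alphabet, and let $h$ be its unnormalized $k$-refinement-context empirical entropy. The code does not know $k$. If $h\to\infty$ and $2\le k=h^{o(1)}$, it uses at most $h+(1+o(1))\,h\log k/\log h$ bits, however large $n$ is. Thus $n$ is replaced by the compressed length $h$ in the $O(n/\log n)$ total redundancy of multilevel pattern matching codes. We also give sequences on which the CDMPM code, context-tree weighting and LZ78 exceed $h$ by a constant factor.

**Key words** lossless data compression, grammar transform, finite-state source, low-entropy sequence

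A universal code is commonly compared with the best $k$-state arithmetic code for the same input. Write $h=nH_k(x^n)$ for the length of that best code. A redundancy of $O(n/\log n)$ bits says little about a highly compressible input, since it may be far larger than $h$ itself.

In paper [1], Kieffer, Yang, Nelson and Cosman introduced the linear-time multilevel pattern matching (MPM) code, with redundancy $O(1/\log n)$ per letter. In paper [2], it was extended to side information. In paper [3], Kim and Kim added contexts. They bounded the redundancy per letter of their CDMPM code, with branching parameter $r\ge2$, by
$$20r\log|A|\,(r\log k+r\log|A|+|A|^2+2r+1)/\log n .$$

A smaller constant follows from the block-coding argument of Ziv and Lempel [4]. Coding blocks of length almost $\log_{|A|}n$ by their frequencies loses $\log k$ bits per block, or $(1+o(1))\,n\log|A|\log k/\log n$ bits in all. For hidden Markov models, a mixture has total redundancy $O(k^2\log n)$, but the algorithm of Han, Jiang and Wu [5] for it takes time $n^{O(k^2)}$. Their efficient method has per-letter error of order $\log k/\log n$. They also give cryptographic evidence that efficient prediction cannot do much better for large $k$.

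Bounds relative to the entropy were studied by Kosaraju and Manzini [6] for Lempel–Ziv codes and by Manzini [7] for the Burrows–Wheeler transform. Those bounds concern Markov entropies and have leading factors larger than 1.

In this paper, one linear-time code is shown to use at most
$$h+(1+\varepsilon)\frac{h\log k}{\log (h+2)}+O_\varepsilon\!\left(h^{1-\delta}+k^{1/\delta}\right),\qquad \delta=\varepsilon/250,$$
bits, for all $x^n$, all $k$ and all $0<\varepsilon\le1$. At maximal entropy and for $k=n^{o(1)}$, this has the leading term of block coding. At $h=n^\alpha$ with $0<\alpha<1$, it improves that redundancy bound, and the bound of [3], by a factor of order $n^{1-\alpha}$. To my knowledge, no code with running time polynomial in $n$, independently of $k$, was known to attain even $(1+o(1))h$ throughout the range $k=h^{o(1)}$. I do not claim to improve on the slower mixture for fixed $k$.

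The construction uses several older ideas: Tunstall's threshold dictionaries, the combination of a dictionary with run lengths [6], Birgé's geometric bins for monotone distributions [8], and the Morse–Hedlund principle that a word with few factors is periodic. The main new ingredient is a stopping rule that ends a phrase inside a long run. The next phrase then begins with the rest of the run, where its probability is monotone in the run length.

Logarithms are binary. The alphabet $A$, with $|A|\ge2$, is fixed, and constants in $O(\cdot)$ may depend on it. The decoder knows $n$. Time is measured on a RAM with words of $\Theta(\log n)$ bits.

## 1. CDRPM Grammar Transform

Put a fixed letter $x_0$ before the input and write $x=x_0x_1\cdots x_n$. A *factor* is a contiguous subword. Let $\nu(w)$ be the number of occurrences of $w$ in $x$, overlaps included. The transform has one integer parameter $\kappa\ge16$.

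Call a word *periodic* if it has a period at most $\kappa$. The Fine–Wilf theorem [9] states that a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$. It gives the following fact.

**(F)** A periodic word has the same least period as each of its factors of length at least $2\kappa$. Hence two periodic factors that overlap in at least $2\kappa$ positions have a periodic union.

A position $i$ of $w=w_1\cdots w_\ell$ is a *break* if $i\le2\kappa$ or if $w_{i-2\kappa}\cdots w_i$ is not periodic. Let $\sigma(w)$ be the number of breaks. The *core* $w^*$ is the prefix ending at the last break. The rest of $w$ is its *tail*, of length $\tau(w)$. By (F), a word of length greater than $2\kappa$ with no break after position $2\kappa$ is periodic. Also, a letter that is not at a break is determined by the preceding $2\kappa$ letters.

Let the longest periodic prefix of $w$ have length $\lambda$ and least period $p$, and let $u$ be its first $p$ letters. Let $g\ge0$ be the least integer with $\lambda-gp\le3\kappa$. Write
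$$w=u^gv .$$
We call $v$ the *reduction* of $w$, and call $w$ *reduced* if $g=0$. If $g\ge1$, then $\lambda-gp>2\kappa$. By (F), the longest periodic prefix of $v$ then has length $\lambda-gp$ and least period $p$, so $v$ determines $u$.

A nonempty word $w$ is *open* if at least one of the following holds:

1. $|w|=1$;
2. $w$ is periodic and $|w|>2\kappa$;
3. its reduction $v$ satisfies $\sigma(v)\le\kappa^3$ and $\nu(v^*)\ge\kappa^9(\tau(v)+1)$.

A *phrase* is a nonempty word that is not open, although all its nonempty proper prefixes are. The phrases form a prefix-free set.

**Lemma 1** Let $w=u^gv$ as above, with $g\ge1$, and let $g'\ge0$. Then $u^{g'}v$ has reduction $v$. It is open if and only if $v$ is open. Its nonempty proper prefixes are all open if and only if those of $v$ are.

**Proof** The first assertion follows from (F) and the definition. The words $u^{g'}v$ and $v$ have the same prefixes up to length $2\kappa$, and their longer periodic prefixes are all open. The nonperiodic prefixes of $u^{g'}v$ are the words $u^{g'}v'$, where $v'$ is a nonperiodic prefix of $v$. Such a word has reduction $v'$, so it is open exactly when $v'$ is. □

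The transform consists of three steps.

**Step 1** Construct the tree $T$ of reduced nonempty words all of whose nonempty prefixes, including the word itself, are open. Its first level is $A$.

**Step 2** Starting at $x_0$, read letters until they form a phrase $w_1$. Start again at the *last letter* of $w_1$ and read a phrase $w_2$, and so on. This gives phrases $w_1,\dots,w_t$ and a nonempty remainder $w_{t+1}$, all of whose nonempty prefixes are open. The first letter $c_j$ of $w_j$, which is already known when $w_j$ begins, is its *context*.

**Step 3** Reduce each word: $w_j=u_j^{g_j}v_j$.

By Lemma 1, $v_{t+1}\in T$, and each of $v_1,\dots,v_t$ is a word of $T$ followed by one letter. The grammar $G$ has a rule $[va]\to[v]a$ for each edge in use. Its start rule lists the pairs $(v_j,g_j)$, each read as a run-length rule in context $c_j$.

## 2. Arithmetic encoder for the grammar

For an integer $g\ge0$, let $e\ge0$ be the least integer with $\gamma=\lfloor g/2^e\rfloor<2\kappa$, and put $\underline g=2^e\gamma$. Exactly $2^e$ integers have this value of $\underline g$. If $e\ge1$, then $\gamma\ge\kappa$. Consequently
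$$\underline g\le g\le(1+1/\kappa)\,\underline g.\tag{1}$$
The *token* of the phrase $w_j$ is $y_j=(v_j,e_j,\gamma_j)$, with $e_j,\gamma_j$ obtained from $g_j$. Let $t_y$ be the number of phrases with token $y$, and $t_c$ the number with context $c$.

In Steps 1 and 2, an integer $m$ is written in a self-delimiting code of $O(\log(m+2))$ bits.

**Step 1** Send $\kappa$, the tree $T$ using $|A|$ bits per node, and the number of the node $v_{t+1}$.

**Step 2** Send the number $N$ of distinct tokens, and a table of these tokens with their counts.

**Step 3** Encode $y_1,\dots,y_t$ arithmetically, giving $y_j$ the probability $t_{y_j}/t_{c_j}$.

**Step 4** For each $j\le t$, send the $e_j$ low-order bits of $g_j$.

The decoder recovers the phrases in order. It then finds $g_{t+1}$ from $n$.

The *CDRPM code* compares these descriptions for all $\kappa=2^{2^i}$ with
$$\kappa\ge16|A|,\qquad \kappa^{30}\le n\log|A|,\tag{2}$$
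together with the plain description of $n\lceil\log|A|\rceil$ bits. It sends the shortest, preceded by a bit marking the plain case. This is a prefix code on $A^n$. We write $B(x^n)$ for its length.

## 3. Code length in terms of the empirical entropy of the CDRPM grammar

**Definition 1** The empirical entropy of the grammar, including its run bits, is
$$H_G=\sum_{j=1}^t\left(\log\frac{t_{c_j}}{t_{y_j}}+e_j\right).$$

**Lemma 2** Let $B_\kappa$ be the length of the description with parameter $\kappa$, and let $\Lambda=\kappa+t+|T|+\sum_je_j$. Then
$$B_\kappa\le H_G+O\big(|T|+(N+1)\log\Lambda\big).$$

**Proof** Steps 1 and 2 send the tree and $O(N+1)$ integers of size $O(\Lambda)$. An integer arithmetic coder with registers of $3\log n+O(1)$ bits loses $O(1/n)$ bits per token to rounding. Steps 3 and 4 therefore use at most $H_G+O(1)$ bits. We pad the output of Step 3 to an upper bound that is computed from the table and is within $O(1)$ of its ideal length. The decoder then knows where it ends. □

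## 4. Redundancy of the CDRPM code

Let $Z$ be a set of $k$ refinement contexts, and let $P(a,z\mid c,z')$ be a transition probability from $A\times Z$ to $A\times Z$. We use the $k$-refinement-context empirical entropy of [3], with the preceding letter as context:
$$H_k(x^n)=-\frac1n\log\max_{P,\,z_0}\sum_{z_1,\dots,z_n}\prod_{i=1}^nP(x_i,z_i\mid x_{i-1},z_{i-1}).$$
It is at most $\log|A|$. Any other finite-state context can be absorbed into $Z$, at the price of multiplying $k$ by the number of contexts.

**Definition 2** The worst-case redundancy is $R_{n,k}=\max_{x^n\in A^n}\left[B(x^n)/n-H_k(x^n)\right]$.

**Theorem** The CDRPM code can be encoded and decoded deterministically in time $O(n)$. Let $0<\varepsilon\le1$ and $\delta=\varepsilon/250$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $|A|$, such that for all $n$, all $x^n\in A^n$ and all $k\ge1$, with $h=nH_k(x^n)$,
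$$B(x^n)\le h+(1+\varepsilon)\frac{h\log k}{\log(h+2)}+C_\varepsilon\left(h^{1-\delta}+k^{1/\delta}\right).\tag{3}$$

We first analyze one value of $\kappa$. In Lemmas 3–6, $h$ is any number satisfying
$$h\ge nH_k(x^n),\qquad h\ge\kappa^{30},\qquad\text{where }\kappa\ge16k|A|.\tag{4}$$

Fix a maximizing $P$. For $a,b\in A$, let $P_{ab}$ be the substochastic matrix with entries $P_{ab}(z',z)=P(b,z\mid a,z')$. As in [1, 3], we maximize over the initial state:
$$\mu(w_1\cdots w_\ell)=\text{largest row sum of }P_{w_1w_2}\cdots P_{w_{\ell-1}w_\ell}.$$
For words of length at most one, put $\mu=1$. Call located factors *separate* if no two of them contain the same pair of adjacent positions. We use three properties.

**(M1)** If $w'$ is a factor of $w$, then $\mu(w)\le\mu(w')\le1$. The product of $\mu$ over separate factors of $x$ is at least $\mu(x)\ge2^{-h}$. Both statements follow from submultiplicativity of the largest row sum.

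**(M2)** The sum of $\mu$ over a prefix-free set with a common first letter is at most $k$, since each initial state contributes total probability at most 1. Over any prefix-free set, the sum is at most $k|A|\le\kappa$.

**(M3)** Call $w$ *cheap* if $\mu(w)>1/2$. There are at most $\kappa$ cheap words of each length, since each first letter and initial state give at most one. Words of length $\ell\ge2$ that are not cheap have at most $(\ell-1)h$ occurrences in $x$ altogether. To see this, apply (M1) to each class of starting positions modulo $\ell-1$.

**Lemma 3** (a) The word $x$ has at most $4\kappa^2h$ breaks.

(b) If a nonperiodic word $f$ consists of a periodic word of length $\ell\ge2\kappa$ and one more letter, then $\mu(f)\le\kappa/(\ell-2\kappa+1)$.

**Proof** (a) Exclude the first $3\kappa$ and the last $\kappa$ positions. For any other position $i$, there are $\kappa+1$ windows of length $3\kappa+1$ containing $x_{i-2\kappa}\cdots x_i$. If all are cheap, two are equal by (M3). Their shift is at most $\kappa$, so they are periodic and $i$ is not a break. At most $3\kappa h$ windows are not cheap, and each accounts for at most $\kappa+1$ positions. There are thus at most $3\kappa(\kappa+1)h+4\kappa\le4\kappa^2h$ breaks.

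(b) By (F), the suffixes of $f$ of length at least $2\kappa+1$ are nonperiodic. Their proper prefixes are periodic, so these $\ell-2\kappa+1$ suffixes form a prefix-free set. Each has $\mu$-value at least $\mu(f)$. Apply (M2). □

**Lemma 4** $|T|=O(h/\kappa^3)$.

**Proof** A word of $T$ of length $2\le\ell\le2\kappa$ occurs at least $\kappa^9$ times. By (M3), there are at most $\kappa+2h/\kappa^8$ such words for each $\ell$. A longer periodic word of $T$ has length at most $3\kappa$, and is determined by its length and its first $2\kappa$ letters. These words and the single letters number at most $3\kappa(\kappa+2h/\kappa^8)=O(h/\kappa^3)$.

Every other word of $T$ satisfies condition 3 and is determined by its core and the length of its tail. A core $v$ therefore belongs to at most $\nu(v)/\kappa^9$ of these words.

Since the word is reduced and nonperiodic, its first break after position $2\kappa$ is at one of the positions $2\kappa+1,\dots,3\kappa+1$. In any occurrence of $v$, this is also a break of $x$. The occurrence, including $v$ itself, is determined by that break of $x$, its position in $v$, and the number $\sigma(v)\le\kappa^3$. Summing over these cores and using Lemma 3(a),
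$$\sum_v\nu(v)\le4\kappa^2h\cdot(\kappa+1)\cdot\kappa^3.$$
Division by $\kappa^9$ completes the proof. □

The next lemma is a counting argument of the Ziv–Lempel type [4], with no loss depending on the lengths of the phrases.

**Lemma 5** $\displaystyle t\le\frac{h}{\log h-28\log\kappa}+\frac{9h}{\kappa}+1$.

**Proof** Regard $v_j$ as a suffix of the occurrence $w_j$ in $x$. For $j\le t$, the two words have the same tail. Indeed, if $g_j\ge1$, then $w_j$ is nonperiodic, and the letter following its longest periodic prefix is a break of both words. Write $\tau_j$ for the tail length.

If $\sigma(v_j)>\kappa^3$, then $v_j$ contains at least $\kappa^3/2$ breaks of $x$ after its first letter. By Lemma 3(a), at most $8h/\kappa$ phrases are of this kind. Let $J$ be the set of the other indices $j<t$. Since a phrase is not open,
$$\nu(v_j^*)<\kappa^9(\tau_j+1)\qquad(j\in J).\tag{5}$$

We shall split each core as $v_j^*=a_jb_j$ and choose further factors $f_j$. Let $a_1$ be empty. If $j<t$ and $\tau_j<\kappa^{11}$, let $f_j$ and $a_{j+1}$ be empty.

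Suppose that $j<t$ and $\tau_j\ge\kappa^{11}$. Let $\Pi$ be the factor that starts with the tail of $w_j$ and continues until just before the next break of $x$, or to the end of $x$ if there is none. By (F), $\Pi$ is periodic. Hence each factor of $\Pi$ of length at most $3\kappa$ occurs within the first $4\kappa$ letters of that tail, and occurs at least $\kappa^9$ times in the whole tail. It follows that every prefix of $w_{j+1}$ lying inside $\Pi$ is open.

Thus the next break of $x$ exists, at a position $s$, and lies in $w_{j+1}$. It is also a break of $w_{j+1}$, so it precedes the tail of $w_{j+1}$. Make the following choices.

- Let $a_{j+1}$ be the part of $v_{j+1}^*$ strictly before $s$, possibly empty. It is a periodic prefix of a reduced word, so $|a_{j+1}|\le3\kappa$. It has a copy within the first $4\kappa$ letters of the tail of $w_j$.
- Let $f_j$ run from letter $4\kappa+1$ of that tail through position $s$. Lemma 3(b) gives $\mu(f_j)\le\kappa/(\tau_j-6\kappa+1)$.

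For both long and short tails we have $\mu(f_j)\le\kappa^{11}/(\tau_j+1)$. By (5),
$$\mu(f_j)\le\kappa^{20}/\nu(v_j^*)\qquad(j\in J).\tag{6}$$

The factors $b_j$, the copy of $a_{j+1}$, $f_j$, $b_{j+1},\dots$ appear in this order and are separate. With $\theta_j=\mu(a_j)\mu(b_j)\mu(f_j)$, property (M1) gives $\prod_{j\in J}\theta_j\ge2^{-h}$.

A given pair $(a,b)$ equals $(a_j,b_j)$ for at most $\nu(ab)$ indices. By (6),
$$\sum_{j\in J}\theta_j\le\kappa^{20}\sum_{(a,b)}\mu(a)\mu(b),$$
where the sum is over the distinct pairs that occur for $j\in J$. Each word $ab$ ends at a break. So, for fixed $a$ and fixed $\sigma(ab)\le\kappa^3$, the words $b$ form a prefix-free set. The words $a$ of a fixed length at most $3\kappa$ also form such a set. By (M2),
$$\sum_{j\in J}\theta_j\le\kappa^{20}\cdot(3\kappa+1)\kappa\cdot\kappa^3\cdot\kappa\le\kappa^{27}.$$

If $J$ is nonempty, the arithmetic–geometric mean inequality now gives $|J|\log(|J|/\kappa^{27})\le h$. Therefore either $|J|\le h/\kappa$, or $|J|\le h/(\log h-28\log\kappa)$. Finally, $t\le|J|+8h/\kappa+1$. □

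**Lemma 6** $H_G\le h+t\log k+2t/\kappa$. Moreover, $\sum_je_j\le h$ and $N=O(h/\kappa)$.

**Proof** Every nonnegative, nonincreasing, summable function $F$ on the nonnegative integers satisfies
$$\sum_{g\ge0}F(\underline g)\le(1+1/\kappa)\sum_{g\ge0}F(g).\tag{7}$$
For the indicator of $\{0,\dots,m\}$ this follows from (1), and $F$ is a nonnegative combination of such indicators.

Give the token $y=(v,e,\gamma)$ of any phrase the weight $q(y)=2^e\mu(u^{2^e\gamma}v)$. By Lemma 1, the phrases with reduction $v$ are either $v$ alone or all the words $u^gv$, $g\ge0$. In the second case they have a common first letter, and $F(g)=\mu(u^gv)$ is nonincreasing by (M1). By (7) and (M2), the tokens with any one context have total weight at most $(1+1/\kappa)k$.

Empirical frequencies maximize the likelihood in each context. Also, $q(y_j)\ge2^{e_j}\mu(w_j)$. Hence
$$H_G\le\sum_{j=1}^t\left(\log\frac{(1+1/\kappa)k}{q(y_j)}+e_j\right)\le\sum_{j=1}^t\log\frac1{\mu(w_j)}+t\log k+\frac{2t}\kappa .$$
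The phrases are separate, so the last sum is at most $h$.

If $e_j\ge1$, then $g_j\ge\kappa2^{e_j}$, and the longest periodic prefix of $w_j$ is a proper prefix of length greater than $g_j+2\kappa$. Lemma 3(b) and (M1) give $\mu(w_j)\le\kappa/g_j\le2^{-e_j}$. Thus $\sum_je_j\le h$, and at most $h/\kappa$ of the tokens have $e>\kappa$. The distinct tokens with $e\le\kappa$ number at most $|A||T|\cdot(\kappa+1)\cdot2\kappa$, which is $O(h/\kappa)$ by Lemma 4. □

**Proof of the Theorem**

*Code length.* Under (4), Lemmas 4–6 give $t\le h$ and $\Lambda=O(h)$. Together with Lemma 2 they yield
$$B_\kappa\le h+\frac{h\log k}{\log h-28\log\kappa}+O\!\left(\frac{h\log h}{\kappa}\right).\tag{8}$$

Now let $h=nH_k(x^n)$, $h_0=(16k|A|)^{1/(2\delta)}$ and $h'=\max(h,h_0)$. If $h'>n\log|A|$, then $h'=h_0$. The plain description then has $O(h_0)$ bits, which proves (3).

Otherwise choose $\kappa=2^{2^i}$ with $(h')^{2\delta}\le\kappa\le(h')^{4\delta}$. This $\kappa$ satisfies (2), and (4) holds with $h'$ in place of $h$. Since $28\log\kappa\le(\varepsilon/2)\log h'$, inequality (8) gives
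$$B(x^n)\le h'+(1+\varepsilon)\frac{h'\log k}{\log h'}+O_\varepsilon\big((h')^{1-\delta}\big).$$
If $h'=h_0$, the right side is $O_\varepsilon(k^{1/\delta})$. If $h'=h$, replacing $\log h$ by $\log(h+2)$ changes it by $O(\log k)$. In both cases (3) follows.

*Encoding time.* Build the suffix tree of $x$ once, with occurrence counts, suffix ranks and a lowest-common-ancestor structure. This takes time $O(n)$ and gives the length of the longest common prefix of two suffixes in constant time [10, 11]. Also tabulate the binary lengths and bit counts of integers of size $O(n)$.

Fix $\kappa$ satisfying (2). Lemmas 4 and 5, with $k=1$ and $h=n\log|A|$, give
$$|T|=O(n/\kappa^3),\qquad t=O(n/\log n+n/\kappa).$$
Build $T$ by depth-first search, maintaining the place in the suffix tree, $\sigma$, $\tau$ and the count of the core. Each node needs a constant number of periodicity tests on words of length $O(\kappa)$. The cost is $O(\kappa|T|)$.

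Call a one-letter extension of a word of $T$ a *leaf* if it is not in $T$. A leaf is either a reduced phrase or a periodic word of length $3\kappa+1$. The leaves that occur in $x$ correspond to disjoint intervals of suffix ranks. Mark the left ends of these intervals in a packed bit vector, with a running count for each machine word. This takes time $O(|T|+n/\log n)$. We can then find in constant time the leaf, if any, that starts at a given position of $x$.

At the start of a phrase, perform this lookup. If it returns a reduced phrase, that is the phrase. If it returns a periodic leaf of length $3\kappa+1$ and least period $p$, one common-prefix query at shift $p$ gives $g_j$. A second lookup, $g_jp$ positions later, gives $v_j$. A failed lookup identifies the remainder. Parsing thus costs $O(t+|T|)$.

Radix sorting counts the tokens in time $O(t+\sqrt n)$. The counts take $O(\sqrt n)$ distinct values, so all the logarithms needed for $B_\kappa$ can be computed in time $\sqrt n\log^{O(1)}n$. Hence $B_\kappa$ is found, without running the arithmetic coder, in time $O(n/\kappa+n/\log n)$. The sum over the $O(\log\log n)$ values of $\kappa$ is $O(n)$. Only the shortest description, which has $O(n)$ bits, is written.

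*Decoding time.* Order the tokens of each context by decreasing count and locate them by doubling search. Token $y_j$ then costs $O(1+\log(t_{c_j}/t_{y_j}))$ operations, for a total of $O(t+B(x^n))=O(n)$. Each phrase is written out in time proportional to its length. □

**Corollary** (a) If $h=nH_k(x^n)\to\infty$ and $2\le k=h^{o(1)}$, then
$$B(x^n)-h\le(1+o(1))\frac{h\log k}{\log h}.$$

(b) If $2\le k=n^{o(1)}$, then $R_{n,k}\le(1+o(1))\log|A|\log k/\log n$. For all $k\ge1$ and $n\ge2$, $R_{n,k}=O(\log(2k)/\log n)$.

**Proof** For each fixed $\varepsilon$, the last term of (3) is $o(h/\log h)$ in (a), and $o(n/\log n)$ in the first part of (b). For (b), use also that $h/\log(h+2)$ is increasing and $h\le n\log|A|$. Then let $\varepsilon\to0$. For the last assertion, use (3) with $\varepsilon=1$ when $k\le n^{1/500}$, and the plain description otherwise. □

Some additive term growing with $k$ is necessary in (3). For $k\le n$, all $|A|^k$ sequences of period $k$ have $h=0$, and one of them needs at least $k\log|A|$ bits. The exponent $1/\delta$ has not been optimized.

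## 5. Comparison with the CDMPM code

We finally show that (3) cannot be obtained by a better analysis of the CDMPM code.

Recall the CDMPM$(r,I)$ code [3]. At level $I$ it lists the aligned blocks of length $r^I$. The context of a block is its predecessor. The argument below applies whether the predecessor is taken in the list or in the input. The first appearance of a block in a context is labelled $s$, and its $r$ subblocks enter the next list. Later appearances receive an integer label.

In each context, all labels after the first are coded with adaptive counters. A counter starts at 1 when its label becomes available and increases by 1 at each use.

**Proposition** Let $A=\{0,1\}$ and $r\ge2$. There are $\alpha>0$, $\beta>1$ and sequences of unbounded length $n$, with $h=nH_2(x^n)=n^{\alpha+o(1)}$, on which each of the following uses at least $\beta h$ bits: CDMPM$(r,I)$ for every $I\ge1$, context-tree weighting [12] of every depth, and LZ78 [4]. On these sequences the CDRPM code uses at most $h+O(h/\log h)$ bits.

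**Proof** Fix an integer $q\ge2$ with $(1-1/q)\log(2r-1)>\log r$. For $d\to\infty$, put $m=r^d$, $L=m^q$ and $n=L^4$. Let $x^n$ be $(0^{4L}1)^m\,1$ followed by zeros.

Consider the following two-state source. In its first state it emits 1 with probability $1/(4L)$ after a 0, and with probability $1/2$ after a 1. After the word $11$ it enters a state that emits only zeros. This gives $h\le m\log L+O(m)$. The words $0^i1$, $1\le i\le 4L$, are prefix-free, so (M1) and (M2) give $\mu(0^{4L}1)\le2/(4L)$. Thus $h=m\log L+O(m)$, and $\alpha=1/(4q)$. The assertion about CDRPM follows from the Corollary.

*CDMPM.* Suppose that one context contains $N_0$ zero blocks and $N_1$ nonzero blocks. At its $j$th block, the counters sum to at least $j$. Apart from the first block and the first zero block, the counter used is at most 2 plus the number of earlier blocks of the same kind, zero or nonzero. This context therefore costs at least
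$$\log\binom{N_0+N_1}{N_1}-O(\log n)\tag{9}$$
bits.

If $I<qd$, the zero context at level $I$ has $N_1\ge m$ and $N_0\ge n/(2L)$. Then (9) is at least $(2-o(1))h$.

Let $I\ge qd$. For $j\le m$, the $j$th 1 is at position $4jL+j$. At every level above $d$, the blocks containing a 1 are therefore pairwise distinct, and all are labelled $s$. At levels $d<i<qd$, such a block is the first child of its parent. The second child is a zero block with a new context, apart from a possible coincidence with the fixed initial context. So it is also labelled $s$.

Consequently, at each level $d<i\le qd-2$, all but $O(1)$ of the ones contribute $2r$ consecutive blocks, of which only the first is nonzero. In the zero context this gives
$$N_1\ge m-O(1),\qquad N_0\ge(2r-2)(m-O(1)).$$
Sum (9) over these levels, using $\binom{(2r-1)b}{b}\ge(2r-1)^b$. The total is at least
$$(1-o(1))(q-1)\,dm\log(2r-1)=(1-o(1))\left(1-\frac1q\right)\frac{\log(2r-1)}{\log r}\,h .$$

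*Context-tree weighting.* The trees that split the node $0^{4L}$ have total prior weight at most $2^{-4L}$. Every other tree has an all-zero leaf that sees at least $m$ ones and $n/2$ zeros. The estimator at a leaf is exchangeable, so such a tree gives $x^n$ probability at most $(2m/n)^m$. The code length is therefore at least
$$\min\{4L,\ m\log(n/2m)\}-1\ge(3-o(1))h.$$

*LZ78.* Its $j$th phrase has length at most $j$. It therefore has at least $\sqrt n=L^2$ phrases, and $L^2/h\to\infty$. □

## References

[1] J. C. Kieffer, E.-H. Yang, G. J. Nelson, P. Cosman, Universal lossless compression via multilevel pattern matching, *IEEE Trans. Inform. Theory* 46 (2000).

[2] E.-H. Yang, A. Kaltchenko, J. C. Kieffer, Universal lossless data compression with side information by using a conditional MPM grammar transform, *IEEE Trans. Inform. Theory* 47 (2001).

[3] Kim Chung Song, Kim Chol Hun, Study on universal lossless data compression by using context dependence multilevel pattern matching grammar transform, arXiv:1303.4854 (2013).

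[4] J. Ziv, A. Lempel, Compression of individual sequences via variable-rate coding, *IEEE Trans. Inform. Theory* 24 (1978).

[5] Y. Han, T. Jiang, Y. Wu, Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes, arXiv:2404.15454 (2024).

[6] S. R. Kosaraju, G. Manzini, Compression of low entropy strings with Lempel–Ziv algorithms, *SIAM J. Comput.* 29 (1999).

[7] G. Manzini, An analysis of the Burrows–Wheeler transform, *J. ACM* 48 (2001).

[8] L. Birgé, On the risk of histograms for estimating decreasing densities, *Ann. Statist.* 15 (1987).

[9] N. J. Fine, H. S. Wilf, Uniqueness theorems for periodic functions, *Proc. Amer. Math. Soc.* 16 (1965).

[10] E. M. McCreight, A space-economical suffix tree construction algorithm, *J. ACM* 23 (1976).

[11] D. Harel, R. E. Tarjan, Fast algorithms for finding nearest common ancestors, *SIAM J. Comput.* 13 (1984).

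[12] F. M. J. Willems, Y. M. Shtarkov, T. J. Tjalkens, The context-tree weighting method: basic properties, *IEEE Trans. Inform. Theory* 41 (1995).
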